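\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hj}{H_{\mathrm{joint}}}
\newcommand{\Hs}{H_{\mathrm{sep}}}
\newcommand{\Dj}{D_{\mathrm{joint}}}
\newcommand{\Ds}{D_{\mathrm{sep}}}

\title{The Optimal Benefit of Shared Representations\\ under Orthogonality and Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

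\begin{document}
\maketitle

\begin{abstract}
A model with one trunk and $M$ heads stores its latent feature once, whereas $M$ single-task models may each have to store it. Dittrich, Potocki, and Grohs showed that such a saving is compatible with orthogonal outputs. For one class of discontinuous features on an interval, joint coding lowers the uniform error by an asymptotic factor of at least $M/4$. They asked what happens for smoother features and other constraints.

We prove that the largest possible saving occurs for every totally bounded, symmetric, convex feature class that contains a function with atomless distribution. The outputs may be required to be orthonormal, or to satisfy any finite system of polynomial moment constraints that forces no pointwise algebraic relation. With suitable smooth readouts, separate coding needs $M$ times as many bits as joint coding up to an additive constant, and the constrained targets retain the metric entropy of the features up to absolute factors and a logarithmic term. The comparison holds target by target, and also for the size of ReLU networks with real weights. For $C^s$ features in dimension $d$, the error gap has order $M^{s/d}$. For the original features, we compute the original gap exactly and give orthonormal readouts that raise $M/4$ to the optimal limit $M$.
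\end{abstract}

\noindent\textbf{Keywords:} Multitask Learning, Approximation Theory, Metric Entropy, Moment Constraints, Neural Networks

\section{Introduction}

Large models are commonly divided into a trunk, which computes a representation of the input, and heads, which read off the quantities of interest. In scientific applications these quantities obey side conditions. Modes have to be orthonormal, and mass or energy has to take a prescribed value. One would like to know how much storage the common trunk saves, and whether the side conditions reduce the saving.

\citet{DPG} formulated this as a rate-distortion problem. They combined a Haar series with arbitrary signs and Sawtooth-Walsh readouts, and separated joint from separate coding of the resulting orthonormal tuples. Their proof depends on the dyadic structure of the series, and the jumps of their targets rule out continuous activations. They leave open whether the separation persists for smoother features, for operator-valued maps, and for constraints such as conservation laws and boundary conditions.

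\subsection{Contributions}

We study targets $F=(f_0\circ g,\dots,f_{M-1}\circ g)$ with fixed readouts $f_i$ and a variable scalar feature $g$. Let $\Gamma(N)$ be the minimax uniform error of separate coding divided by that of joint coding, each with $N$ bits in total. For their class, and for multiples $N\ge 2M$ of $M$, \citet{DPG} obtain
\begin{equation}\label{eq:old}
\Gamma(N)\ge\frac M4\cdot\frac{1+1/N}{1+2M^2/N}.
\end{equation}
Our results, Theorems~\ref{thm:main} and~\ref{thm:haar} and Corollary~\ref{cor:error}, can be summarized as follows.

\begin{theorem}[Informal]
Let $\K$ be a totally bounded, symmetric, convex class of features, one of which has an atomless distribution. There are $M$ smooth readouts such that the orthonormal targets generated by $\K$ are essentially as hard to approximate as $\K$ itself, and at every accuracy
\[
\text{bits for separate coding}=M\cdot\text{bits for joint coding}-O(1).
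\]
Orthonormality may be replaced by any polynomial moment constraints that force no pointwise algebraic relation. For the unit ball of $C^s([0,1]^d)$, the gap $\Gamma(N)$ has order $M^{s/d}$. For the features of \citet{DPG}, explicit orthonormal readouts give $\Gamma(N)\to M$, which is optimal at their approximation rate.
\end{theorem}

The factor $M$ comes from a simple observation. Suppose the curve $f=(f_i)_i$ moves only in directions from $\{\pm1\}^M$ and pauses whenever it changes from one line to another. A fixed coarse approximation of $g$ then identifies the line containing $F(x)$, and one coordinate of $F(x)$ determines the others with no loss of accuracy.

The main work is to satisfy the constraints exactly while keeping the targets hard. A general convex class may carry its complexity at the very points where the readouts pause. The derivative of the constraints along the class may also be degenerate. We handle the first difficulty with two base features that never lie in a pause at the same point. We handle the second by choosing the base features at points of maximal rank before the last parameters of the readouts are fixed.

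\subsection{Related work}

The closest work is \citet{DPG}. The coding model, the Rademacher-Haar features, and the use of Hadamard signs for orthogonality are theirs. We know of no later improvement of~\eqref{eq:old}.

Statistical benefits of a shared representation were established by \citet{Baxter} and \citet{Maurer}. Regularizers that favor sharing are analyzed by \citet{Shenouda} and \citet{Moh}. \citet{Weihs} give approximation rates for multitask operator learning, and \citet{Siegel} give rates for equivariant architectures. These results concern risks, norms, and rates, while we compare two ways of encoding the same class. The entropy estimates for smoothness classes that we use are due to \citet{KT}.

Several classical ideas enter the proofs. We use the convexity theorem of \citet{Lyapunov}. Prescribing a derivative by a small, fast oscillation is the basic step of convex integration \citep{Gromov}. Lemma~\ref{lem:atoms} is a variant of standard facts about interior points of moment cones \citep[see][]{diDio}. The upper bound in Lemma~\ref{lem:tree} is adaptive tree coding in the manner of \citet{BS} and \citet{CDDD}. Our logarithmic readout uses the spacing that \citet{dBE} found for points on a circle, and the network in Section~\ref{sec:relu} uses the extension formula of \citet{McShane}.

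\section{Preliminaries and Notation}

Throughout, $M\ge2$, $[M]=\{0,\dots,M-1\}$, $\ld=\log_2$, and $(\Omega,\mu)$ is a probability space. We write $|\cdot|$ for the maximum norm on $\R^m$ and $\|\cdot\|$ for the corresponding norm on $L^\infty(\mu;\R^m)$.

\begin{definition}[Codecs, Entropy, and Distortion]
Let $\mathcal S\subset L^\infty(\mu;\R^m)$ be totally bounded. An $n$-bit codec is a map $\Delta:\mathcal S\to L^\infty(\mu;\R^m)$ with at most $2^n$ values. The entropy $H(\mathcal S,\eps)$ is the binary logarithm of the least number of closed $\eps$-balls, with arbitrary centers, that cover $\mathcal S$. The distortion is
\[
D(\mathcal S,n)=\inf_\Delta\sup_{F\in\mathcal S}\|F-\Delta F\|=\inf\{\eps>0:H(\mathcal S,\eps)\le n\}.
\]
\end{definition}

A totally bounded set of diameter at most $2\eps$ lies in one $\eps$-ball. As the center, take the mean of the pointwise supremum and infimum over a countable dense subset.

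\begin{definition}[Moment Constraints]
A nonzero polynomial map $Q:\R^M\to\R^q$ defines the constraint $\int Q(F)\,d\mu=0$. We call $Q$ \emph{non-confining} if every linear combination of its coordinates that is nonnegative on $\R^M$ vanishes identically.
\end{definition}

If $Q$ fails this condition, then the constraint confines the values of $F$ to the zero set of a nonzero polynomial. On the other hand, $Q$ is non-confining whenever it has mean zero under a probability measure with full support in $\R^M$. The standard Gaussian measure shows that orthonormality, $Q(y)=(y_iy_j-\delta_{ij})_{i\le j}$, is non-confining. We may even require all mixed moments of the tasks up to a given order to equal those of independent Gaussians.

\section{Information-Theoretic Approximation Gap}

We first fix the two coding schemes and state the main results. Section~\ref{sec:properties} provides the tools for constructing readouts, and Section~\ref{sec:bounds} compares the schemes. Sections~\ref{sec:proofmain} and~\ref{sec:proofhaar} complete the proofs.

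\begin{definition}[Joint and Separate Coding]
For $\F\subset L^\infty(\mu;\R^M)$ let $\F_i=\{F_i:F\in\F\}$. A separate codec with budget $N$ consists of $n_i$-bit codecs for the classes $\F_i$, with integers $n_i\ge0$ and $\sum_in_i\le N$. We put
\begin{align*}
\Hj(\eps)&=H(\F,\eps),& \Hs(\eps)&=\sum_{i\in[M]}H(\F_i,\eps),\\
\Dj(N)&=D(\F,N),& \Ds(N)&=\min_{\sum_i n_i\le N}\ \max_{i\in[M]}D(\F_i,n_i),
\end{align*}
and $\Gamma(N)=\Ds(N)/\Dj(N)$.
\end{definition}

A cover of $\F$ projects to a cover of $\F_i$. Hence every class satisfies
\begin{equation}\label{eq:ceiling}
\Hs(\eps)\le M\Hj(\eps),\qquad \Ds(N)\le\Dj(\lfloor N/M\rfloor).
\end{equation}
Our main theorem attains these limits up to a constant number of bits.

\begin{theorem}[Universal Multitask Gap]\label{thm:main}
Let $\K\subset L^\infty(\mu)$ be totally bounded and convex, with $\K=-\K$. Suppose that some $v\in\K$ has an atomless distribution, and let $Q$ be non-confining. Then there are $f\in C^\infty(\R;\R^M)$ with $f(0)=0$, an integer $B$, and $C,\lambda>0$ such that
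\[
\F=\Big\{f\circ g:\ g\in\K,\ \int Q(f\circ g)\,d\mu=0\Big\}
\]
has the following properties.
\begin{enumerate}
\item[(i)] For every $i\in[M]$ and every $n$-bit codec $\Delta_i$ for $\F_i$, there is an $(n+B)$-bit codec $\Delta$ for $\F$ such that every $F\in\F$ satisfies
\[
|F-\Delta F|=|F_i-\Delta_iF_i|\quad\text{almost everywhere.}
\]
\item[(ii)] For all $\eps>0$ and all budgets $N$,
\begin{gather*}
M\big(\Hj(\eps)-B\big)\le\Hs(\eps)\le M\Hj(\eps),\\
\Dj(\lfloor N/M\rfloor+B)\le\Ds(N)\le\Dj(\lfloor N/M\rfloor).
\end{gather*}
\item[(iii)] For all $0<\eps\le1$,
\[
\tfrac12H(\K,3\eps)-C\ld(2/\eps)\le\Hj(\lambda\eps)\le H(\K,\eps).
\]
\end{enumerate}
If $\K$ spans an infinite-dimensional space, then $\Hs(\eps)/\Hj(\eps)\to M$ as $\eps\to0$.
\end{theorem}

By (i), every separate codec with budget $N$ is matched by a joint codec with $\lfloor N/M\rfloor+B$ bits, on every target and in every $L^p$ norm. Part (iii) shows that the saving is not obtained by making the targets easy. Its factors $1/2$ and $3$ do not depend on $\K$, $M$, or $Q$, and $\lambda$ is a Lipschitz constant of the readouts.

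The theorem applies to H\"older balls, to compactly embedded Sobolev and Besov balls, and to classes of analytic functions. If the features vanish on the boundary, or are invariant under a group acting on $\Omega$, then the same holds for the targets. It also applies to bounded classes of Lipschitz operators, viewed as uniformly Lipschitz functions on the product $\Omega$ of a compact set of inputs and a cube.

To convert bits into errors, we call
\[
\overline\Gamma=\lim_{X\to\infty}\exp\Big(\frac1{\ln X}\sum_{M\le N\le X}\frac{\ln\Gamma(N)}N\Big)
\]
the \emph{mean gap}, if the limit exists. It is the geometric mean of $\Gamma$ over all scales of the budget.

\begin{corollary}[Error Gap]\label{cor:error}
Let $\F$ be the class of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Suppose $a_1\eps^{-1/\alpha}\le H(\K,\eps)\le a_2\eps^{-1/\alpha}$ for small $\eps$, with $a_1,a_2,\alpha>0$. Then $\Dj(N)\asymp N^{-\alpha}$ and $\overline\Gamma=M^\alpha$. With $c=\frac13(a_1/(2a_2))^\alpha$,
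\[
cM^\alpha\le\liminf_{N\to\infty}\Gamma(N)\le\limsup_{N\to\infty}\Gamma(N)\le c^{-1}M^\alpha .
\]
\item[(b)] Suppose $H(\K,\eps)\sim a\ld^p(1/\eps)$ with $a>0$ and $p>1$, and let $M\ge3$. Then
\[
\ld\Gamma(N)\ge\big(1-(2/M)^{1/p}-o(1)\big)(N/a)^{1/p}.
\]
\end{enumerate}
\end{corollary}

The unit ball of $C^s([0,1]^d)$ satisfies (a) with $\alpha=s/d$. Real periodic functions with an analytic extension bounded by one in a fixed strip satisfy (b) with $p=2$ \citep{KT}. For these analytic features, the error gap is unbounded already for three tasks.

For the features behind~\eqref{eq:old}, we obtain explicit constants.

\begin{definition}[Rademacher-Haar Features and Walsh Readouts]
Let $\Omega=[0,1)$ with Lebesgue measure and $\varphi=\chi_{[0,1/2)}-\chi_{[1/2,1)}$. The class $\G$ consists of the series
\[
g=\sum_{l\ge0}\sum_{m\in[2^l]}b_{l,m}2^{-l-1}\varphi(2^l\cdot{}-m),\qquad b_{l,m}\in\{\pm1\}.
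\]
A \emph{random} $g\in\G$ has independent fair signs. Let $L=\lceil\ld M\rceil$, $P=2^L$, and let $(w_{j,i})_{j,i\in[P]}$ be a Hadamard matrix. A profile $\beta$ with $\int_0^1\beta^2=1$ defines readouts by
\[
f_i\big(-1+2(j+s)/P\big)=w_{j,i}\,\beta(s),\qquad i\in[M],\ j\in[P],\ s\in[0,1).
\]
We denote the class $f\circ\G$ by $\F^{\mathrm{saw}}$ if $\beta(s)=\sqrt3(2s-1)$, and by $\F^{\log}$ if $\beta(s)=\gamma\ln(1+s)$, where $\gamma>0$ is the normalizing constant.
\end{definition}

Every $g\in\G$ is uniformly distributed on $(-1,1)$, so both classes consist of orthonormal tuples. The class $\F^{\mathrm{saw}}$ is that of \citet{DPG}.

\begin{theorem}[Sharp Gap for Rademacher-Haar Features]\label{thm:haar}
Both classes satisfy (i) and (ii) of Theorem~\ref{thm:main} with $B=P-1$. Let $N\ge2M$.
\begin{enumerate}
\item[(a)] For $\F^{\mathrm{saw}}$,
\[
\Dj(N)=\sqrt3\,P\,2^{-\lfloor\ld(N+1)\rfloor},\qquad \Ds(N)=\sqrt3\,P\,2^{-\lfloor\ld(N/M+P)\rfloor}.
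\]
In particular, $\liminf\Gamma=P/2$ and $\limsup\Gamma=P$.
\item[(b)] For $\F^{\log}$, we have $\Dj(N)\sim\gamma P/(2N)$,
\[
\Gamma(N)\ge M\cdot\frac{1-2M/N}{1+3M^2/N},\qquad\text{and}\qquad\lim_{N\to\infty}\Gamma(N)=M.
\]
No class of $M$-tuples with $\Dj(N)\asymp1/N$ has $\liminf\Gamma>M$.
\item[(c)] For each $N$, let $\Delta^N$ be any separate codec for $\F^{\log}$ with budget $N$. If $F=f\circ g$ with $g$ random, then almost surely
\[
\liminf_{N\to\infty}\frac{\|F-\Delta^NF\|}{\Dj(N)}\ge M.
\]
\end{enumerate}
\end{theorem}

The exceptional null set in (c) is unavoidable, since a codec may store one target exactly.

\subsection{Properties of the Features and Readouts}\label{sec:properties}

We begin with a finitely supported solution of the constraint that is stable under perturbation.

\begin{lemma}[Regular Atomic Solution]\label{lem:atoms}
Let $Q:\R^M\to\R^q$ be non-confining with linearly independent coordinates. There are positive weights $\omega_1,\dots,\omega_k$ with sum one and $z\in(\R^M)^k$ such that $\Psi(y)=\sum_l\omega_lQ(y_l)$ vanishes at $z$ and has surjective derivative there.
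\end{lemma}

\begin{proof}
For every $\xi\ne0$, the polynomial $\langle\xi,Q\rangle$ takes both signs. By separation, $0$ is an interior point of the convex hull of $Q(\R^M)$. Moreover $\langle\xi,Q\rangle$ is not constant, so no $\xi\ne0$ is orthogonal to the range of $DQ(y)$ for all $y$. Choose $z_1,\dots,z_{k_0}$ such that the ranges of the $DQ(z_l)$ span $\R^q$. For small $\tau>0$, the point $-\tau\sum_{l\le k_0}Q(z_l)$ is a convex combination, with positive weights, of values $Q(z_{k_0+1}),\dots,Q(z_k)$. Give $z_1,\dots,z_{k_0}$ the weight $\tau$ and normalize all weights.
\end{proof}

The next lemma produces a linear family of readouts that can meet the constraint at two features at once, even after a perturbation.

\begin{lemma}[Stable Feasibility]\label{lem:feasible}
Let $Q$ be as in Lemma~\ref{lem:atoms}, and let $v\in L^\infty(\mu)$ have an atomless distribution. There are $\kappa>0$, a compact subset $\Y$ of a Euclidean space, and curves
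\begin{equation}\label{eq:p}
p_Y(t)=d_0(Y)+\sum_{r=1}^md_r(Y)\,h_r(t)\,\sigma_r,\qquad p_Y(0)=0,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] The vector $d_0(Y)$ and the scalars $d_r(Y)$ are linear in $Y$, and $\sigma_r\in\{\pm1\}^M$. There are disjoint compact intervals $T_1<\dots<T_m$ such that $h_r$ is smooth, equals $0$ to the left of $T_r$, and equals $1$ to its right.
\item[(b)] For $a=1,2$, let $Y\mapsto Z_{a,Y}$ be a continuous map from $\Y$ to $L^\infty(\mu;\R^M)$ with $\|Z_{a,Y}-p_Y\circ(av)\|\le5\kappa$. Then some $Y\in\Y$ satisfies $\int Q(Z_{a,Y})\,d\mu=0$ for both values of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_a$ be the distribution of $av$, and let $J=[-\|v\|,\|v\|]$. Then $\nu_1(J)=1$ and
\[
\theta:=\nu_2(\R\setminus J)=\mu\big(|v|>\|v\|/2\big)>0.
\]
Lyapunov's theorem states that a finite atomless measure with values in $\R^2$ has convex range. Applied repeatedly, it splits any Borel set $E$ into sets $E_1,\dots,E_k$ with $\nu_a(E_l)=\omega_l\nu_a(E)$ for $a=1,2$. Split both $J$ and $\R\setminus J$ in this way. For $Y=(y,y')\in(\R^M)^{2k}$, let $s_Y$ equal $y_l$ on the $l$-th part of $J$ and $y_l'$ on the $l$-th part of $\R\setminus J$. Then
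\[
\Theta(Y):=\Big(\int Q(s_Y)\,d\nu_a\Big)_{a=1,2}=\big(\Psi(y),\ (1-\theta)\Psi(y)+\theta\Psi(y')\big).
\]
At $(z,z)$ this map vanishes and has surjective derivative. It therefore has a continuous right inverse $S$ on a closed ball $\mathbb B\subset\R^{2q}$ about $0$, of some radius $\tau>0$. Put $\Y=S(\mathbb B)$.

We smooth $s_Y$ in three steps. Each changes it only on a set that is independent of $Y$ and has $(\nu_1+\nu_2)$-measure below a given $\eta>0$. First, replace the partition into $2k$ Borel sets by a partition into finite unions of intervals. Second, set the function to zero on a short open interval about $0$. The result is a step function with finitely many jumps, each linear in $Y$. Third, expand every jump in a fixed basis of $\R^M$ that consists of sign vectors. Perform the $M$ resulting jumps one after another, by smooth monotone steps, in a short neighborhood of the break point. These neighborhoods are chosen disjoint and away from $0$. The last two steps affect little measure because the $\nu_a$ are atomless.

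This gives~\eqref{eq:p} and (a). For $Y\in\Y$, both $s_Y$ and $p_Y$ are bounded by a constant independent of $\eta$. Since $Q$ is bounded and Lipschitz on bounded sets, we can take $\eta$ and $\kappa$ so small that, for all maps as in (b),
\[
\widetilde\Theta(Y):=\Big(\int Q(Z_{a,Y})\,d\mu\Big)_{a=1,2}\quad\text{satisfies}\quad|\widetilde\Theta-\Theta|\le\tau\ \text{ on }\Y.
\]
The continuous map $\xi\mapsto\xi-\widetilde\Theta(S(\xi))=(\Theta-\widetilde\Theta)(S(\xi))$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $\xi$, and $Y=S(\xi)$ proves (b).
\end{proof}

We cannot assume that the constraints have surjective derivative along the span of $\K$. The following form of the constant rank theorem removes the need for this.

\begin{lemma}[Large Level Sets]\label{lem:level}
Let $X$ be a dense subspace of a Banach space $\overline X$, let $U\subset\overline X$ be open and nonempty, and let $\Phi:U\to\R^n$ be $C^1$. There are $g\in X\cap U$, a finite-dimensional subspace $E\subset X$, and $\delta>0$ such that every $u\in\overline X$ with $\|u\|\le\delta$ has a correction $e(u)\in E$ with
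\[
\|e(u)\|\le1,\qquad g+u+e(u)\in U,\qquad\Phi\big(g+u+e(u)\big)=\Phi(g).
\]
\end{lemma}

\begin{proof}
Let $r$ be the maximal rank of $D\Phi$ on $U$. It is attained on an open set, and hence at some $g\in X$. Let $\Phi^\circ$ consist of $r$ coordinates of $\Phi$ whose differentials at $g$ are independent. By density, $D\Phi^\circ(g)$ maps an $r$-dimensional subspace $E\subset X$ onto $\R^r$.

The implicit function theorem gives a $C^1$ map $e$ from a ball about $0$ to $E$, with $e(0)=0$, such that $\Phi^\circ(g+u+e(u))$ is constant. Shrink the ball so that $\|e(u)\|\le1$, the points $g+u+e(u)$ lie in $U$, and the $r$ differentials stay independent at these points. By maximality of $r$, the differential of every other coordinate is a linear combination of them there. Thus $u\mapsto\Phi(g+u+e(u))$ has zero derivative on the ball and is constant.
\end{proof}

We turn to the class $\G$. The map $\pi_g=(1-g)/2$ keeps or flips each binary digit of $x$, according to the coefficient indexed by the preceding digits. The maps $\pi_g$ are therefore the automorphisms of the rooted binary tree. They preserve Lebesgue measure, and a random $g$ corresponds to Haar measure on this compact group.

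A \emph{cell} of level $l$ is one of the $2^l$ open dyadic subintervals of $(-1,1)$ of length $2^{1-l}$. Up to null sets, the preimage under $g$ of such a cell $V$ is a dyadic interval $U$ of length $2^{-l}$. We call the coefficient belonging to $U$ the \emph{sign of $V$}. It decides which half of $U$ is mapped to which half of $V$. Consequently, $U$ depends only on the signs of the strict ancestors of $V$, and every assignment of signs to cells arises from exactly one $g$. If $V$ and all its descendants have the same sign, then $g$ is affine on $U$, with orientation given by that sign.

\begin{lemma}[Entropy for Arbitrary Readouts]\label{lem:tree}
Let $f:(-1,1)\to\R^m$ be bounded and Borel, and let $\eps>0$. Let $\T$ be the set of cells on which some coordinate of $f$ has oscillation greater than $2\eps$. Let $\T^*\subset\T$ consist of those on which every coordinate is monotone. If $\T$ is finite, then
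\[
|\T^*|\le H(f\circ\G,\eps)\le|\T|.
\]
For random $g$, any fixed $\eps$-ball contains $f\circ g$ with probability at most $2^{-|\T^*|}$.
\end{lemma}

\begin{proof}
The set $\T$ is closed under taking ancestors. The maximal cells outside $\T$ partition $(-1,1)$ up to finitely many points, and the signs on $\T$ determine their preimages. On each of them $f$ is within $\eps$ of a constant. This proves the upper bound.

For the other claims we may assume $\T\neq\emptyset$. Call $g$ \emph{canonical} if every cell outside $\T$ has the sign of its parent. Let $g\ne g'$ be canonical with the same signs on $\T\setminus\T^*$. We claim that
\begin{equation}\label{eq:separated}
\|f\circ g-f\circ g'\|>2\eps.
\end{equation}
Take a cell $V$ of least level at which their signs differ. Then $V\in\T^*$, and $V$ has the same preimage $U$ under both features.

If no child of $V$ lies in $\T$, then $g$ and $g'$ are the two affine bijections from $U$ to $V$. At an endpoint of $U$ they tend to opposite ends of $V$. By monotonicity, $|f_i\circ g-f_i\circ g'|$ tends to the oscillation of $f_i$ on $V$, which exceeds $2\eps$ for some $i$.

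Otherwise, some $f_i$ has oscillation greater than $2\eps$ on a child $V'$. On $g^{-1}(V')$, the feature $g'$ takes values in the other child $V''$. If $t\in V'$ is close enough to the end of $V'$ away from $V''$, monotonicity on $V$ gives $|f_i(t)-f_i(t')|>2\eps$ for all $t'\in V''$. The feature $g$ takes such values $t$ on a set of positive measure. This proves~\eqref{eq:separated}.

We thus have a set $\mathcal S$ of $2^{|\T^*|}$ features whose targets are more than $2\eps$ apart, which gives the lower bound. Composition with $\pi_h$ is an isometry of $L^\infty$ for every $h\in\G$. Hence a fixed $\eps$-ball contains at most one of the targets $f\circ g\circ\pi_h$ with $g\in\mathcal S$. If $h$ is random, then each $g\circ\pi_h$ is a random element of $\G$, by invariance of Haar measure. Taking expectations proves the last claim.
\end{proof}

This determines the saving, averaged over an octave of accuracies, for general readouts.

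\begin{corollary}[Saving for General Readouts]\label{cor:general}
Let $f\in C^1([-1,1];\R^M)$ be nonconstant, and let each coordinate have finitely many intervals of monotonicity. For the class $f\circ\G$,
\[
\lim_{\eps\to0}\frac{\int_\eps^{2\eps}\Hs(s)\,ds}{\int_\eps^{2\eps}\Hj(s)\,ds}=\frac{\int_{-1}^1\sum_i|f_i'(t)|\,dt}{\int_{-1}^1\max_i|f_i'(t)|\,dt}.
\]
\end{corollary}

\begin{proof}
At accuracy $s$, the tree $\T$ has $O(\ld(1/s))$ levels, each with a bounded number of cells outside $\T^*$. Let $l_s(t)$ be the least level at which the cell containing a non-dyadic point $t$ is outside $\T$. There are $|\T|+1$ maximal cells outside $\T$, so
\[
\Hj(s)=\int_{-1}^12^{\,l_s(t)-1}\,dt+O(\ld(1/s)).
\]
On the level-$l$ cell containing $t$, the largest oscillation of a coordinate is $2^{1-l}(|f'(t)|+o(1))$. For small $s$, it follows that $l_s(t)\le\lceil\ld(w/s)\rceil$ if $w>|f'(t)|$, and that the reverse inequality holds if $0<w<|f'(t)|$. For $w=1+\|f'\|$ and $s\le1$, the upper bound holds for all such $t$.

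Doubling $s$ halves $2^{\lceil\ld(w/s)\rceil}$. Its integral over $[\eps,2\eps]$ is therefore independent of $\eps$, and taking $\eps=w$ shows that it equals $w$. Dominated convergence gives $\int_\eps^{2\eps}\Hj(s)\,ds\to\frac12\int_{-1}^1|f'|$. The same argument applies to each coordinate.
\end{proof}

The limit equals $M$ exactly when $|f_0'|=\dots=|f_{M-1}'|$. For these features, motion in the directions $\{\pm1\}^M$ is thus necessary for the full saving. The formula also shows that confining constraints can reduce the saving. Disjoint supports force the value $1$. The pointwise law $\sum_if_i=0$ with $M$ odd forces a value of at most $M-1$, because the positive and negative slopes balance and one of the two groups has at most $(M-1)/2$ members.

\subsection{Bounds for Separate and Joint Approximation}\label{sec:bounds}

A \emph{diagonal line} is a set $c+\R\sigma$ with $c\in\R^M$ and $\sigma\in\{\pm1\}^M$. We call $\F$ \emph{$B$-aligned} if it is a union of at most $2^B$ subclasses, each with the following property. There is a measurable, finitely valued assignment of diagonal lines $\ell(x)$ such that every member $F$ of the subclass satisfies $F(x)\in\ell(x)$ almost everywhere.

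\begin{lemma}[One Task Suffices]\label{lem:aligned}
A totally bounded $B$-aligned class satisfies (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Given $F$, choose a subclass that contains it. Let $\Delta F(x)$ be the point of $\ell(x)$ whose $i$-th coordinate is $\Delta_iF_i(x)$. Then $F(x)-\Delta F(x)$ is a multiple of a sign vector, so all its coordinates have the same modulus. The map $\Delta$ has at most $2^B$ times as many values as $\Delta_i$. This proves (i), as well as $H(\F,\eps)\le H(\F_i,\eps)+B$ and $D(\F,n+B)\le D(\F_i,n)$. Every separate codec gives some task at most $\lfloor N/M\rfloor$ bits. Together with~\eqref{eq:ceiling}, this proves (ii).
\end{proof}

\begin{lemma}[Largest Gap at a Given Rate]\label{lem:mean}
If $\Dj(N)\asymp N^{-\alpha}$, then $\liminf\Gamma\le M^\alpha$. If the class is also $B$-aligned for some $B$, then $\overline\Gamma=M^\alpha$.
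\end{lemma}

\begin{proof}
The sequence $\psi(n)=\ln(n^\alpha\Dj(n))$ is bounded. For a fixed integer $b\ge0$ and $N\ge M$,
\[
\ln\frac{\Dj(\lfloor N/M\rfloor+b)}{\Dj(N)}=\alpha\ln M+\psi(\lfloor N/M\rfloor+b)-\psi(N)+O(1/N).
\]
The sum of $1/N$ over the $M$ integers with $\lfloor N/M\rfloor+b=n$ is $1/n+O(n^{-2})$. Also, the sum of $1/n$ over $X/M\le n\le X$ is bounded. Hence
\[
\sum_{M\le N\le X}\frac{\psi(\lfloor N/M\rfloor+b)-\psi(N)}N=O(1),
\]
and the logarithmic average of the first display tends to $\alpha\ln M$. The case $b=0$ and~\eqref{eq:ceiling} give the first claim. The cases $b=0$ and $b=B$, with Lemma~\ref{lem:aligned}, give the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Replacing the coordinates of $Q$ by a basis of their span does not change the constraint. We may therefore apply Lemma~\ref{lem:feasible}, and we use its notation.

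\emph{Step 1: a family of readouts.} Take a smooth $b:\R\to[0,1]$ with compact support in $(-1,1)$ and $b=1$ on $[-5/6,5/6]$. Define
\[
\varrho(t)=\int_1^t\sum_{k\in\Z}(-1)^{k+1}b(s-2k)\,ds.
\]
This function is smooth and $4$-periodic, takes values in $[0,2]$, and vanishes near $1+4\Z$. Moreover $|\varrho'|\le1$, with equality at distance at least $1/6$ from the odd integers.

Let $A=\sup_{Y\in\Y}\sup_t|p_Y'(t)|$. Choose $\Lambda>0$ so large that $\kappa\Lambda\ge21A$ and that, for $1\le r<m$, the open gap between $T_r$ and $T_{r+1}$ contains a point $t_r\in\Lambda^{-1}(1+4\Z)$. These points divide $\R$ into intervals $I_1,\dots,I_m$ with $T_r\subset I_r$. Put
\[
\zeta(t)=\varrho(\Lambda t)\,\sigma_r\quad(t\in I_r),\qquad f_Y=p_Y+\kappa\big(\zeta-\zeta(0)\big),\qquad\lambda_0=\kappa\Lambda+A.
\]
Since $\zeta$ vanishes near each $t_r$, the curve $f_Y$ is smooth. It is bounded, affine in $Y$, and $\lambda_0$-Lipschitz for $Y\in\Y$. It also satisfies $f_Y(0)=0$ and $|f_Y-p_Y|\le4\kappa$. Each coordinate obeys
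\begin{equation}\label{eq:slope}
|f_{Y,i}'(t)|\ge\kappa\Lambda-A\ge\tfrac{10}{11}\lambda_0\qquad\text{if }\dist(\Lambda t,1+2\Z)\ge\tfrac16.
\end{equation}
On $I_r$ the curve moves parallel to $\sigma_r$, and it is constant near each $t_r$. Hence there are $\delta_0>0$ and diagonal lines $\ell_r$, depending on $Y$, with
\begin{equation}\label{eq:margin}
f_Y(t)\in\ell_r\qquad\text{if }\dist(t,I_r)\le\delta_0.
\end{equation}

\emph{Step 2: two base features.} Since $Q$ is polynomial, there is a finite expansion
\[
Q(f_Y(t))=\sum_jm_j(Y)\phi_j(t)
\]
with monomials $m_j$ and smooth $\phi_j:\R\to\R^q$. The map $\Phi(g)=(\int\phi_j\circ g\,d\mu)_j$ is $C^1$ on $L^\infty(\mu)$. It does not depend on $Y$, and it determines $\int Q(f_Y\circ g)\,d\mu$ for every $Y$.

Let $X=\bigcup_{R>0}R\K$ be the span of $\K$, and let $\overline X$ be its closure in $L^\infty(\mu)$. For $a=1,2$, apply Lemma~\ref{lem:level} to $\Phi$ on
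\[
U_a=\{g\in\overline X:\|g-av\|<1/(6\Lambda)\}.
\]
We obtain features $g_a$, spaces $E_a$, corrections $e_a$, and a common $\delta>0$. Since $\lambda_0/(6\Lambda)\le\kappa$, we have $\|f_Y\circ g_a-p_Y\circ(av)\|\le5\kappa$ for all $Y\in\Y$. By Lemma~\ref{lem:feasible}(b), we can now fix $Y$ so that both $f_Y\circ g_1$ and $f_Y\circ g_2$ satisfy the constraint. It follows that
\begin{equation}\label{eq:feasible}
\int Q\big(f_Y\circ(g_a+u+e_a(u))\big)\,d\mu=0\qquad(a=1,2,\ u\in X,\ \|u\|\le\delta).
\end{equation}

The unit ball of $E_a$ lies in the convex hull of finitely many points of $X$. We may therefore choose $R$ so large that $g_a+e\in\frac R5\K$ for $a=1,2$ and all $e\in E_a$ with $\|e\|\le1$. The readouts and the constant in the theorem are
\[
f(t)=f_Y(Rt),\qquad\lambda=R\lambda_0.
\]

\emph{Step 3: alignment and the upper bound.} Cover $\K$ by at most $2^B$ balls of radius $\delta_0/R$. For a ball with center $\tilde g$, put $\ell(x)=\ell_r$ where $R\tilde g(x)\in I_r$. By~\eqref{eq:margin}, every $g$ in the ball satisfies $f(g(x))\in\ell(x)$ almost everywhere. Thus $\F$ is $B$-aligned. Since $f$ is $\lambda$-Lipschitz, $\F$ is totally bounded and the upper bound in (iii) holds. Lemma~\ref{lem:aligned} gives (i) and (ii).

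\emph{Step 4: the lower bound.} We encode an arbitrary $k\in\K$ through two constrained targets. Partition $\K$ into finitely many parts of diameter at most $\delta/R$, and mark one point in each. Let $\bar k$ be the marked point in the part of $k$, and set
\[
u_k=\tfrac{2R}5(k-\bar k),\qquad G_{a,k}=g_a+u_k+e_a(u_k).
\]
Then $\|u_k\|\le\delta$, and $u_k\in\frac{4R}5\K$ by symmetry and convexity. Hence $G_{a,k}\in R\K\cap U_a$. By~\eqref{eq:feasible}, the target $f_Y\circ G_{a,k}=f\circ(G_{a,k}/R)$ belongs to $\F$.

Fix a minimal $\lambda\eps$-cover of $\F$ and minimal $(R\eps/10)$-covers of the unit balls of $E_1$ and $E_2$. Label $k$ by its part and, for $a=1,2$, by a ball containing $f_Y\circ G_{a,k}$ and a ball containing $e_a(u_k)$. The spaces $E_a$ are finite-dimensional. For $\eps\le1$, the binary logarithm of the number of labels is therefore at most
\[
2\Hj(\lambda\eps)+2C\ld(2/\eps),
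\]
with $C$ independent of $\eps$.

Suppose that $k$ and $k'$ have the same label. Consider the sets
\[
\Omega_a=\{x:\dist(a\Lambda v(x),1+2\Z)\ge\tfrac13\},\qquad a=1,2.
\]
They cover $\Omega$. Indeed, if a number is within $1/3$ of an odd integer, then its double is within $2/3$ of an even integer. For almost every $x\in\Omega_a$, both $G_{a,k}(x)$ and $G_{a,k'}(x)$ lie within $1/(6\Lambda)$ of $av(x)$. So~\eqref{eq:slope} holds on the interval between them, and the mean value theorem gives
\[
|G_{a,k}(x)-G_{a,k'}(x)|\le\frac{2\lambda\eps}{\frac{10}{11}\lambda_0}=\tfrac{11}5R\eps.
\]
Since $\|e_a(u_k)-e_a(u_{k'})\|\le R\eps/5$, we conclude that $\|u_k-u_{k'}\|\le\frac{12}5R\eps$. The marked points agree, so $\|k-k'\|\le6\eps$. Each label class therefore lies in one $3\eps$-ball, which proves the lower bound in (iii).

Finally, if $X$ is infinite-dimensional, then $\K$ contains balls of subspaces of every finite dimension. Hence $H(\K,\eps)/\ld(1/\eps)\to\infty$. By (iii) we get $\Hj(\eps)\to\infty$, and (ii) gives the limit $M$.
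\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
In case (a), inverting the bounds in (iii) gives
\[
(1-o(1))\,\frac\lambda3\Big(\frac{a_1}{2N}\Big)^\alpha\le\Dj(N)\le(1+o(1))\,\lambda\Big(\frac{a_2}N\Big)^\alpha.
\]
The claims follow from (ii) and Lemma~\ref{lem:mean}. In case (b), the same inversion gives
\[
(1-o(1))(N/a)^{1/p}\le-\ld\Dj(N)\le(1+o(1))(2N/a)^{1/p}.
\]
Use the left inequality at $N$, the right one at $\lfloor N/M\rfloor+B$, and apply (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:haar}}\label{sec:proofhaar}

\begin{proof}
The $P-1$ signs of level below $L$ determine the index $j(x)$ of the level-$L$ cell containing $g(x)$. Since $F(x)$ is a multiple of $(w_{j(x),i})_{i\in[M]}$, both classes are $(P-1)$-aligned. Lemma~\ref{lem:aligned} gives the first assertion.

(a) All entropies vanish for $\eps\ge\sqrt3$. Otherwise, choose the integer $K>L$ with $\sqrt3P2^{-K}\le\eps<\sqrt3P2^{1-K}$. We show that
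\begin{equation}\label{eq:exact}
H(\F^{\mathrm{saw}}_i,\eps)=2^K-P,\qquad H(\F^{\mathrm{saw}},\eps)=2^K-1.
\end{equation}
On a cell of level $l\ge L$, each readout is affine with oscillation $2\sqrt3P2^{-l}$. Thus, for $f$ and for each $f_i$, the set $\T$ consists of the levels below $K$, and $\T^*$ consists of the levels $L,\dots,K-1$. Lemma~\ref{lem:tree} gives the lower bound for the first entropy and the upper bound for the second.

On each dyadic interval of length $2^{-L}$, the function $f_i\circ g$ equals $\pm\sqrt3P$ times the part of the series of $g$ with levels at least $L$. Absorb the sign into the coefficients and keep the levels $L,\dots,K-1$. This costs $2^K-P$ bits and leaves an error of at most $\sqrt3P2^{-K}$. The first identity follows.

For the second, we show that all $2^{2^K-1}$ canonical features have targets more than $2\eps$ apart. By~\eqref{eq:separated}, it suffices to treat two features that differ at a level below $L$. They map some dyadic interval $U$ of length $2^{-L}$ to cells with different indices $j$ and $j'$. Rows $j$ and $j'$ of the Hadamard matrix agree in exactly $P/2$ positions. Since $M>P/2$, the first $M$ positions include both an agreement and a disagreement. The two targets $F,\widetilde F$ therefore satisfy
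\[
|F-\widetilde F|=|F_0|+|\widetilde F_0|\quad\text{on }U.
\]
The essential supremum of the right side is at least $\sqrt3$, which exceeds $2\eps$ if $K\ge L+2$. If $K=L+1$, both features are affine on $U$, and the supremum is $2\sqrt3>2\eps$. This proves~\eqref{eq:exact}.

Inverting~\eqref{eq:exact} gives the two distortions. Here an equal allocation is optimal because the marginal entropies coincide. For large $N$, the ratio $(N+1)/(N/M+P)$ lies in $(P/2,P)$, so $\Gamma(N)\in\{P/2,P\}$. For large $K$, the first value occurs at $N=M(2^K-P)$ and the second at $N=2^K-1$.

(b) On the dyadic interval $2^{-l}(m,m+1)\subset(0,1)$, the profile $\gamma\ln(1+s)$ has oscillation $2\eps_j$, where
\[
j=2^l+m,\qquad\eps_j=\frac\gamma2\ln\Big(1+\frac1j\Big).
\]
Every integer $j\ge1$ occurs exactly once. Let $k(\eps)$ be the number of $j$ with $\eps_j>\eps$. Each of the $P$ cells of level $L$ contains $k(\eps)$ members of $\T$, all of which lie in $\T^*$. By Lemma~\ref{lem:tree},
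\[
Pk(\eps)\le H(\F_i^{\log},\eps)\le H(\F^{\log},\eps)\le Pk(\eps)+P-1.
\]
Consequently,
\[
\eps_{\lfloor N/P\rfloor+1}\le\Dj(N)\le\eps_{\lfloor(N+1)/P\rfloor},\qquad\Ds(N)\ge\eps_{\lfloor N/(MP)\rfloor+1}.
\]
In particular $\Dj(N)\sim\gamma P/(2N)$. Using $1/(j+\frac12)\le\ln(1+1/j)\le1/j$ and $P<2M$, we obtain
\[
\Gamma(N)\ge\frac{\lfloor(N+1)/P\rfloor}{N/(MP)+3/2}\ge\frac{N-P}{N/M+3P/2}\ge M\cdot\frac{1-2M/N}{1+3M^2/N}.
\]
With~\eqref{eq:ceiling}, this gives $\Gamma(N)\to M$. Optimality is Lemma~\ref{lem:mean} with $\alpha=1$.

(c) Let $j_N=\lceil(N/M+2\ld N)/P\rceil$. Some task receives at most $N/M$ bits from $\Delta^N$. Apply the last claim of Lemma~\ref{lem:tree} to this task at accuracy $\eps_{j_N+1}$, and sum over its codewords. This yields
\[
\Pr\big(\|F-\Delta^NF\|\le\eps_{j_N+1}\big)\le2^{N/M-Pj_N}\le N^{-2}.
\]
Since $\eps_{j_N+1}\sim M\Dj(N)$, the Borel-Cantelli lemma completes the proof.
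\end{proof}

\section{Approximation by ReLU Neural Networks}\label{sec:relu}

The network separation of \citet{DPG} counts codewords and therefore needs quantized weights. Our comparison converts an approximation of one task into an approximation of all tasks. A network of fixed size can carry out this conversion, so no restriction on the weights is needed.

A network is a finite directed acyclic graph in which each non-input node applies an affine function with real coefficients, optionally followed by the ReLU. Its size is the number of nodes and edges. Let $W(h,\eps)$ be the least size of a network that approximates the scalar or vector-valued function $h$ uniformly to within $\eps$.

\begin{theorem}[Parametric Separation for Real Weights]\label{thm:relu}
In Theorem~\ref{thm:main}, let $\Omega=[0,1]^d$ with Lebesgue measure and $\K\subset C([0,1]^d)$. For the class $\F$ constructed there, there is $C'$ such that, for every $F\in\F$ and every $\eps>0$,
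\[
M\big(W(F,\eps)-C'\big)\le\sum_{i\in[M]}W(F_i,\eps)\le M\,W(F,\eps).
\]
\end{theorem}

\begin{proof}
A network for $F$ contains one for each $F_i$, which gives the right inequality. For the left one, fix $i$ and use the notation of Section~\ref{sec:proofmain}. Let $\ell_{r,k}(y)$ be the $k$-th coordinate of the point of $\ell_r$ whose $i$-th coordinate is $y$. This is an affine function with slope $\pm1$. For a constant $\Xi>0$, define
\[
\Pi_k(s,y)=\min_{1\le r\le m}\big(\ell_{r,k}(y)+\Xi\dist(s,I_r)\big),\qquad k\in[M].
\]
The map $\Pi=(\Pi_k)_k$ is a ReLU network and is $1$-Lipschitz in $y$. We claim that, for large $\Xi$,
\begin{equation}\label{eq:lift}
\Pi\big(s,f_{Y,i}(t)\big)=f_Y(t)\qquad\text{whenever }|s-t|\le\delta_0/2.
\end{equation}
If $\dist(s,I_r)\le\delta_0/2$, then~\eqref{eq:margin} gives $\ell_{r,k}(f_{Y,i}(t))=f_{Y,k}(t)$. The $r$-th term is then at least $f_{Y,k}(t)$, with equality when $s\in I_r$. Every other term carries a penalty of at least $\Xi\delta_0/2$. Since $f_Y$ is bounded, one choice of $\Xi$ makes all these terms exceed $f_{Y,k}(t)$. This proves~\eqref{eq:lift}.

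ReLU networks are dense in $C([0,1]^d)$ \citep{Leshno}, and $\K$ is totally bounded. Hence there is a finite family of networks such that each $Rg$ with $g\in\K$ is within $\delta_0/2$ of a member $\tilde g$. For $F=f\circ g$ and any scalar network $\mathcal N$, equation~\eqref{eq:lift} yields
\[
\|F-\Pi(\tilde g,\mathcal N)\|=\|\Pi(\tilde g,F_i)-\Pi(\tilde g,\mathcal N)\|\le\|F_i-\mathcal N\|.
\]
Attaching $\tilde g$ and $\Pi$ to $\mathcal N$ increases its size by at most a constant $C'$, independent of $F$, $i$, and $\mathcal N$. Thus $W(F,\eps)\le W(F_i,\eps)+C'$, and we sum over $i$.
\end{proof}

The ratio of the two sizes tends to $M$ for every target with $W(F,\eps)\to\infty$. This includes every target with a non-affine $C^2$ coordinate, because a network of size $W$ has at most $2^W$ affine pieces along a line.

\section{Conclusion}

Sharing a representation can reduce the description length of $M$ tasks by at most the factor $M$. This factor is attained for every infinite-dimensional feature class covered by Theorem~\ref{thm:main}, under orthonormality or any other non-confining polynomial moment constraint. This answers the question of \citet{DPG} for smooth features, Lipschitz operators, non-confining integral conservation laws, and homogeneous Dirichlet conditions. For their own features and approximation rate, the optimal limiting error gap is $M$.

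Some limits remain. In the general theorem, the readouts depend on $\K$ and $Q$, and the constants $B$, $C$, and $\lambda$ are not explicit. For classes with polynomial entropy, we determine the error gap exactly in the mean, but at individual large budgets only up to a factor independent of $M$. Corollary~\ref{cor:general} shows that confining constraints can reduce the saving, and we have not classified their effect for general features.

\end{document}
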